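# Accelerated Gradient Flow: Focusing, Dimension, and the Limits of Implicit Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally stopped accelerated methods are known to match ridge regression in squared error. We show that in stronger losses the comparison depends on the dimension. Consider regression in $d$ dimensions with random design, a Matérn kernel of order $m$, and Hölder smoothness $0<a<2m$. Nesterov's method with friction $r/t$ matches ridge in $L^p$ if $r>d(1-2/p)+2a/m$, and loses by a power of the sample size if the inequality is reversed. For the standard choice $r=3$, it is therefore suboptimal in sup-norm whenever $d\ge3$. When $d\ge4$ and $m<d$, there are fixed Hölder targets from which *every* iterate stays a constant distance away, while ridge attains the minimax rate. The cause is that the oscillations due to momentum travel through the input space as waves, and focus.

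## 1 INTRODUCTION

A basic message of the literature on implicit regularization is that acceleration saves computation at little statistical cost. Gradient flow at time $t$ acts like ridge regression with penalty $1/t$ (Ali et al., 2019). Accelerated methods act like ridge with penalty $1/t^2$, so they reach the same accuracy sooner (Pagliana and Rosasco, 2019).

Sheng and Ali (2022) made this precise for Nesterov's flow: under oracle tuning, its Bayes risk is at most 1.5991 times that of ridge. They also observed that its shrinkage map, $2J_1(t\sqrt s)/(t\sqrt s)$, has a slowly decaying, oscillating tail, which rules out a coupling with ridge along the whole path. Do these oscillations have a price that good stopping cannot remove?

Squared error is poorly suited to this question, since the bias then depends only on the size of the shrinkage map, and not on its sign. In this paper we measure error in $L^p$, $2\le p\le\infty$, where eigendirections can interfere. The price then turns out to be severe.

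**Summary of Contributions.**

- We find the exact threshold, in friction, dimension, smoothness and loss, between bounded and polynomially large risk inflation over ridge. For $m\le d$ and smoothness below the classical saturation level, we also find the exact exponent of the risk (Theorem 1).
- We show that in sup-norm no stopping rule avoids the loss, even one that knows the target. Nesterov's method can be inconsistent along its entire path (Theorem 2).
- We show that smoothly averaging the flow restores the minimax rate in every dimension, at the accelerated time scale (Theorem 3).

The first two results hold for the flow, for Nesterov's iteration, and for the variant of the heavy ball method known as the $\nu$-method.

**Outline.** Section 2 gives the setting and earlier work. Section 3 contains the main results, and Section 4 treats averaging. Examples and a discussion follow in Sections 5 and 6. The longer proofs are in the appendix.

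## 2 BACKGROUND

### 2.1 Kernel Least Squares and Ridge Regression

We observe $y_i=f(x_i)+\zeta_i$, $i=1,\dots,n$. The $x_i$ are uniform on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, the $\zeta_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent. The norms $\|\cdot\|_p$ refer to the uniform distribution, $\langle\cdot,\cdot\rangle_n$ is the empirical inner product, and $|x|$ is the distance from $x$ to $0$.

Fix an integer $m>d/2$, and set $s_k=(1+|k|^2)^{-m}$ for $k\in\mathbb Z^d$. Let $H$ be the space of real functions with $\|u\|_H^2=\sum_k|u_k|^2/s_k<\infty$, where the $u_k$ are Fourier coefficients. Its reproducing kernel $\kappa_x(x')=\sum_ks_ke^{ik\cdot(x'-x)}$ is the periodic Matérn kernel. For odd $d$ and $m=(d+1)/2$, it is a periodized Laplace kernel. Define
$$\hat\Sigma u=\frac1n\sum_iu(x_i)\kappa_{x_i},\qquad \Sigma=\mathbb E\hat\Sigma,\qquad \hat y=\frac1n\sum_iy_i\kappa_{x_i}.$$
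The operator $\Sigma$ multiplies $u_k$ by $s_k$. Both operators are self-adjoint on $H$, with spectra in $[0,L]$, where $L=\sum_ks_k$. Moreover, $\hat\Sigma$ is diagonalizable and of finite rank on bounded functions, so $g(\hat\Sigma)f$ is defined for all bounded $f$. The ridge estimator is $\hat f^{\rm ridge}_\lambda=(\hat\Sigma+\lambda)^{-1}\hat y$.

Let $\mathcal F_a$ consist of the sums $\sum_{K=1,2,4,\dots}f^{(K)}$, where $f^{(K)}$ is a trigonometric polynomial of degree at most $2K$ and $\|f^{(K)}\|_\infty\le K^{-a}$. By the Jackson and Bernstein theorems, $\mathcal F_a$ lies between two balls of the Hölder space $C^a$ (the Zygmund space for integer $a$). Write
$$\mathrm{Risk}_p(\hat f)=\sup_{f\in\mathcal F_a}\mathbb E\|\hat f-f\|_p .$$
The minimax risk has order $n_p^{-a/(2a+d)}$, where $n_p=n$ for $p<\infty$ and $n_\infty=n/\log n$ (Stone, 1982).

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on parameters that are held fixed. We take $n$ large. An event is *overwhelming* if it fails with probability $O(n^{-A})$ for every $A$.

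### 2.2 Acceleration and Momentum

Fix a friction parameter $r>0$ and a step size $0<\eta<1/L$. We consider three methods, started at rest from zero.

- *Accelerated gradient flow* (Su et al., 2016): $\ddot u+(r/t)\dot u=\hat y-\hat\Sigma u$.
- *Nesterov's iteration:* $u^{(j+1)}=v^{(j)}+\eta(\hat y-\hat\Sigma v^{(j)})$, with $v^{(j)}=u^{(j)}+\frac{j-1}{j+r-1}(u^{(j)}-u^{(j-1)})$ and $v^{(0)}=0$. We set $t=j\sqrt\eta$.
- *The $\nu$-method* (Brakhage, 1987) for $\eta\hat\Sigma u=\eta\hat y$, with $\nu=r/4$. At iteration $j$ we set $t=2j\sqrt\eta$.

For the iterations, $t$ always ranges over the corresponding grid. Each method outputs
$$\hat f_t=q_t(\hat\Sigma)\hat y,\qquad q_t(s)=\frac{1-g_t(s)}s .$$
Let $P_j$ be the Gegenbauer polynomial of index $r/2$, normalized by $P_j(1)=1$, and let $\sin\theta=\sqrt{\eta s}$. The three shrinkage maps $g_t(s)$ are, respectively,
$$\int e^{iut\sqrt s}\beta(u)\,du,\qquad(\cos\theta)^{j+1}P_{j-1}(\cos\theta),\qquad P_{2j}(\cos\theta),\tag{1}$$
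where $\beta$ is the probability density proportional to $(1-u^2)^{r/2-1}$ on $(-1,1)$. The first formula is Poisson's integral for the Bessel solution of the flow. For the other two, see Kindermann (2021, Section 2). The error splits as
$$\hat f_t-f=Z_t-g_t(\hat\Sigma)f,\qquad Z_t=q_t(\hat\Sigma)\frac1n\sum_i\zeta_i\kappa_{x_i}.\tag{2}$$

### 2.3 Related Work

**Accelerated methods.** In Hilbert norms, acceleration as a regularizer is well understood (Engl et al., 1996; Bauer et al., 2007; Pagliana and Rosasco, 2019; Sheng and Ali, 2022). Kindermann (2021) proves that Nesterov's iteration has optimal order up to source exponent $r/4$. This corresponds to the case $p=2$ of our threshold, the only case in which $d$ does not appear. Attia and Koren (2021) prove exponential instability for non-quadratic convex losses. Our loss is quadratic, and the mechanism is different. Berthier and Li (2022) describe accelerated gossip by a wave equation whose damping is tuned to the dimension.

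**Uniform error.** Sup-norm bounds for kernel ridge regression appear in Yang et al. (2017), Fischer and Steinwart (2020), and Tuo and Zou (2024). Cheng et al. (2026) treat kernel gradient flow. Hou and Li (2026) study ridge over Hölder classes, and give population-level obstructions for specially built kernels. Here the kernel is standard, and the obstruction comes from the optimizer. Our bound for ridge serves only as a baseline.

**Techniques.** The use of chirps to show that oscillating Fourier multipliers lose $d|1/2-1/p|$ orders of decay is classical (Hirschman, 1959; Wainger, 1965; Miyachi, 1981). Our upper bounds adapt the exponential weights of Combes and Thomas (1973), in the spirit of Jensen and Nakamura (1994). Using matrix concentration to follow a wave in a random medium follows Black et al. (2025). We are not aware of an earlier result showing that this loss affects accelerated regression.

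## 3 NESTEROV ACCELERATION

### 3.1 The Shrinkage Maps

The three methods share the following two properties.

**Lemma 1 (Decay and oscillation).** *For $t\ge1$, $s\in[0,L]$ and each integer $\ell\ge0$,*
$$|\partial_s^\ell g_t(s)|\lesssim(1+t\sqrt s)^{-r/2}\Big(\frac{t^2}{1+t\sqrt s}\Big)^\ell.\tag{3}$$
*Moreover, there is $c_r>0$ such that, uniformly as $t\sqrt s\to\infty$ and $ts\to0$,*
$$g_t(s)=c_r(t\sqrt s)^{-r/2}\big(\cos(t\sqrt s-r\pi/4)+o(1)\big).\tag{4}$$

*Proof.* Laplace's integral reads $P_j(\cos\theta)=\int(\cos\theta+iu\sin\theta)^j\beta(u)\,du$. Replace $\sqrt s$ in (1) by a complex $\omega$ with $|\omega-\sqrt s|\le c/t$. Since $\eta L<1$, we have $|\mathrm{Im}\,\theta|\lesssim1/t$. Also $|\cos\theta+iu\sin\theta|\le e^{|\mathrm{Im}\,\theta|}$ for $|u|\le1$. In each case, then, $g_t(\omega^2)$ is the integral against $\beta$ of a function having an $\ell$-th antiderivative of size $O((t|\omega|)^{-\ell})$, for every $\ell\ge0$.

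If $t|\omega|\ge4$, smoothly cut out neighborhoods of $\pm1$ of length $1/(t|\omega|)$, and integrate the rest by parts more than $r/2$ times. Both parts are $O((t|\omega|)^{-r/2})$. Hence $|g_t(\omega^2)|\lesssim(1+t|\omega|)^{-r/2}$. Cauchy's estimate on the disc of radius $c'(1+t\sqrt s)/t^2$ about $s$ gives (3).

For the flow, (4) is the usual Bessel asymptotic. For the iterations, Szegő (1975, Theorem 8.21.13) gives
$$P_j(\cos\theta)=c_r(j\theta)^{-r/2}\big(\cos(j\theta-r\pi/4)+o(1)\big)\quad\text{as }j\theta\to\infty,\ \theta\to0.$$
As $ts\to0$, we also have $(\cos\theta)^{j+1}\to1$ and $j(\theta-\sin\theta)\to0$. ∎

In particular, $|q_t|\lesssim(1+t)^2$ and $|\partial_sq_t|\lesssim(1+t)^4$. (For $t\le1$ this is immediate from (1).) For the flow, (1) also gives $|\partial_tq_t|\le t$.

### 3.2 Risk Inflation Under Oracle Tuning

Define
$$d_p=d\Big(1-\frac2p\Big),\qquad a_*=\frac m2(r-d_p),$$
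and let $R^{\rm acc}=\inf_t\mathrm{Risk}_p(\hat f_t)$ and $R^{\rm ridge}=\inf_\lambda\mathrm{Risk}_p(\hat f^{\rm ridge}_\lambda)$.

**Theorem 1 (Risk inflation in $L^p$).** *Let $2\le p\le\infty$ and $0<a<2m$. Then $R^{\rm ridge}\asymp n_p^{-a/(2a+d)}$, and each of the three methods satisfies the following.*

*(a) If $a<a_*$, then $R^{\rm acc}/R^{\rm ridge}\asymp1$. If $a=a_*$, the ratio is $n^{o(1)}$.*

*(b) If $a>a_*$, then $R^{\rm acc}/R^{\rm ridge}\ge n^c$ for some $c>0$.*

*(c) If $a_*<a\le mr/2$ and $m\le d$, then*
$$R^{\rm acc}=n^{-b/(2b+d)+o(1)},\qquad b=\max\Big\{0,\ \frac{ma+a_*}{m+1}\Big\}.$$

In sup-norm, each input dimension thus costs one unit of friction. For any $p>2$ and any fixed $r$, we have $a_*\le0$ in high dimension, and the method is then suboptimal for every $a\in(0,2m)$.

### 3.3 Data-Dependent Stopping

Theorem 1 uses one stopping time for the whole class. Since the error oscillates, one might hope that a hold-out set could select a better time for the target at hand. The next result rules this out in sup-norm.

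**Theorem 2 (Failure along the entire path).** *Let $p=\infty$ and $\max\{0,a_*\}<a<2m$. There is a random function $h\in\mathcal F_a$, not depending on $n$, with the following property. For every continuous $f_0$ and almost every realization of $h$, there is $c>0$ such that the fixed target $f=f_0+h$ satisfies*
$$\mathbb P\Big(\inf_{t\ge0}\|\hat f_t-f\|_\infty\ge n^{-\frac a{2a+d}+c}\Big)\to1 .$$
*If in addition $m<d$ and $a<\dfrac{d(d-r)}{2(d+1)}$, then*
$$\mathbb P\Big(\inf_{t\ge0}\|\hat f_t-f\|_\infty\ge c\Big)\to1 .$$

### 3.4 Bias, Variance, and Stability

We first describe the mechanism informally. The residual solves a damped wave equation. A wave packet with spatial frequency $K$ oscillates about $N=tK^{-m}$ times by time $t$, and travels a distance $N/K$. A target of unit size on a ball of radius $N/K$ can therefore collapse onto a ball of radius $1/K$. This multiplies its amplitude by $N^{d/2}$, while friction multiplies it only by $N^{-r/2}$.

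To make this precise, fix $\gamma\in(0,1)$ and write
$$N=K^\gamma,\qquad \Gamma=N^{(d-r)/2},\qquad I_K=[K^{m+\gamma},(2K)^{m+\gamma}].$$
Let $\chi\ge0$ be smooth, even, nonzero and compactly supported in $\{1<|v|<2\}$. For $T\in I_K$, define the real trigonometric polynomial
$$\phi_{K,T}(x)=N^{d/2}K^{-d}\sum_k\chi(k/K)\cos(T\sqrt{s_k}-r\pi/4)\,e^{ik\cdot x}.$$

**Lemma 2 (Focusing).** *There is $c_0>0$ such that, for large $K$ and all $t,T\in I_K$, the function $\phi=\phi_{K,T}$ satisfies*
$$|\phi(x)|+\Gamma^{-1}|g_t(\Sigma)\phi(x)|\lesssim(1+K|x|/N)^{-d-1},\tag{5}$$
$$g_t(\Sigma)\phi(x)\gtrsim\Gamma\qquad\text{if }|x|\le c_0/K\text{ and }|t-T|\le c_0K^m.\tag{6}$$

*Proof.* For smooth, compactly supported $\Psi$, Poisson summation gives
$$K^{-d}\sum_k\Psi(k/K)e^{ik\cdot x}=\sum_{k'\in\mathbb Z^d}\int\Psi(v)e^{iv\cdot K(x+2\pi k')}dv.\tag{7}$$
At $k=Kv$ we have $T\sqrt{s_k}=\Lambda\omega(v)$, where $\Lambda=TK^{-m}\asymp N$ and $\omega(v)=(K^{-2}+|v|^2)^{-m/2}$. On the support of $\chi$, the function $\omega$ converges smoothly to $|v|^{-m}$. The Hessian of the limit is nonsingular, with radial eigenvalue $m(m+1)|v|^{-m-2}$ and tangential eigenvalues $-m|v|^{-m-2}$.

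By stationary phase (Stein, 1993, Chapter VIII), $\int\chi(v)e^{i(v\cdot y\pm\Lambda\omega(v))}dv$ is $O(N^{-d/2})$ uniformly for $|y|\le CN$. For $|y|>CN$, with $C$ large, integration by parts bounds it by $O(|y|^{-\ell})$ for every $\ell$. With (7), this bounds the first term in (5).

By (3), the function $\Psi$ associated with $N^{-d/2}g_t(\Sigma)\phi$ has derivatives of order $\ell$ of size $O(N^{\ell-r/2})$. Integrating by parts $d+1$ times in (7) bounds the second term.

For (6), apply (4), noting that $t\sqrt{s_k}\asymp N$ and $ts_k\asymp K^{\gamma-m}$. By symmetry we may replace $e^{ik\cdot x}$ by $\cos(k\cdot x)$. The conditions on $x$ and $t$ then give
$$g_t(\Sigma)\phi(x)\ge\Gamma K^{-d}\sum_k\chi(k/K)\Big(c\cos^2(T\sqrt{s_k}-r\pi/4)-Cc_0-o(1)\Big).$$
Write $\cos^2\alpha=(1+\cos2\alpha)/2$. By (7) and stationary phase, the oscillating part contributes $O(\Gamma N^{-d/2})$. Taking $c_0$ small finishes the proof. ∎

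The remaining lemmas concern the random design. Fix $\delta\in(0,1/2)$ and put $K_*=n^{(1-\delta)/d}$. Let $\mathcal E$ be the overwhelming event, depending only on the design, from helper Lemma 6 in the appendix. Given $t\ge1$, define the scales
$$K_l=2^{-l}\min\{t^{1/m},K_*\},\qquad N_l=tK_l^{-m},$$
for those $l\ge0$ with $K_l\ge1$.

**Lemma 3 (Bias).** *Let $0<a<2m$, $f\in\mathcal F_a$, $\epsilon>0$ and $1\le t\le K_*^m$. On $\mathcal E$, ridge with $\lambda=t^{-2}$ has bias $O(t^{-a/m})$ in sup-norm, and any map obeying (3) satisfies*
$$\|g_t(\hat\Sigma)f\|_p\lesssim\sum_lN_l^{-r/2}\min\{N_l^{1+\epsilon},K_l\}^{d_p/2}K_l^{-a}.\tag{8}$$

A random design scatters the waves, and could destroy the focus. The next lemma shows that it does not, as long as $NK^d$ is polynomially smaller than $n$. For $m<d$, this covers all times until the method fits a constant fraction of the noise.

**Lemma 4 (Focusing survives sampling).** *Let $r<d+4$, and let $\delta$ be small enough in terms of $\gamma,r,d,m$. There is $\epsilon_0>0$ such that the following holds on $\mathcal E$. If $K$ is large, $t,T\in I_K$, and*
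$$t^{(d+\gamma)/(m+\gamma)}\le n^{1-2\delta},\qquad t\lesssim n^{m/d},\tag{9}$$
*then every translate $\phi$ of $\phi_{K,T}$ satisfies $\|g_t(\hat\Sigma)\phi-g_t(\Sigma)\phi\|_\infty\lesssim K^{-\epsilon_0}\Gamma$.*

**Lemma 5 (Variance).** *Let $\mathbb E_\zeta$ denote expectation over the noise.*

*(a) On $\mathcal E$, for $1\le t\le K_*^m$, we have $\mathbb E_\zeta\|Z_t\|_p\lesssim(t^{d/m}/n_p)^{1/2}$. This holds for any map with $g_t(0)=1$ obeying (3), including ridge with $\lambda=t^{-2}$.*

*(b) On $\mathcal E$, for $t\ge C$, we have $\mathbb E_\zeta\|Z_t\|_2\gtrsim(\min\{t^{d/m},K_*^d\}/n)^{1/2}$.*

*(c) Let $n^c\le K\le K_*$ or $K=n^{1/d}$. For every bounded $f$, with probability tending to one, $\inf_{t\ge CK^m}\|\hat f_t-f\|_\infty\gtrsim(K^d/n)^{1/2}$.*

## 4 AVERAGING

By Theorem 1, friction $r\ge d+4$ matches ridge for all $p$ and all $a<2m$. There is also a remedy that does not require changing the friction. Let $w$ be a smooth probability density compactly supported in $(0,1)$, and average the flow: $\bar f_t=\int w(v)\hat f_{vt}\,dv$.

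**Theorem 3 (Averaged accelerated flow).** *For all $r>0$, $d\ge1$, $2\le p\le\infty$ and $0<a<2m$, the choice $t=n_p^{m/(2a+d)}$ gives $\mathrm{Risk}_p(\bar f_t)\asymp n_p^{-a/(2a+d)}$. Gradient flow attains the same rate at time $t^2$.*

*Proof.* By (1), the averaged shrinkage map is $\int e^{iut\sqrt s}\bar\beta(u)\,du$, where
$$\bar\beta(u)=\int w(v)\beta(u/v)\frac{dv}v=\int\beta(v)w(u/v)\frac{dv}{|v|}\qquad(u\ne0).$$
The first form is smooth near $u=0$, and the second is smooth elsewhere. So $\bar\beta$ is smooth and compactly supported, and its Fourier transform decays faster than any power in a horizontal strip. By Cauchy's estimate, the averaged map obeys (3) with $r$ replaced by any number. So does the gradient flow map $e^{-t^2s}$. The proof of Theorem 1(a) uses only (3) and $g_t(0)=1$, so it applies to both. ∎

## 5 ADDITIONAL EXAMPLES

Take $r=3$ and the Laplace kernel. The table lists the exponents $e$ in the sup-norm rates $n^{-e+o(1)}$ given by Theorems 1 and 2. In $L^2$, Nesterov's method has the ridge exponent in all of these cases.

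| $d$ | Ridge, $a=1/2$ | Nesterov, $a=1/2$ | Ridge, $a=3/2$ | Nesterov, $a=3/2$ |
|---|---|---|---|---|
| 1 | 1/4 | 1/4 | 3/8 | 5/14 |
| 3 | 1/8 | 1/11 | 1/4 | 1/5 |
| 5 | 1/12 | inconsistent | 3/16 | 3/46 |
| 7 | 1/16 | inconsistent | 3/20 | inconsistent |

Finite $p$ is relevant to covariate shift. By duality, the $L^4$ error is comparable to the worst root mean squared error over test densities with $L^2$ norm at most 2. In this loss, Nesterov's method is polynomially worse than ridge for every $a\in(0,2m)$ once $d\ge6$.

## 6 CONCLUSION

Among the losses $L^p$ with $p\ge2$, only squared error lets a fixed friction match ridge in all dimensions. The oscillations seen by Sheng and Ali (2022) can cost a power of $n$, or consistency itself.

Our proofs use a periodic domain, a uniform design and integer $m$. For $m>d$ we have the threshold but not the exponent, since (9) can fail at the relevant times. Momentum with constant friction and conjugate gradients are not covered, and would be natural to study next.

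## 7 APPENDIX

### 7.1 Proof of Theorem 1

Put $b_\gamma=(ma+\gamma a_*)/(m+\gamma)$ and $b_\gamma^+=\max\{b_\gamma,0\}$, so that $b=b_1^+$.

**Upper bounds.** All times used here are at most $K_*^m$ if $\delta$ is small. The complement of $\mathcal E$ is negligible, because $\mathbb E_\zeta\|\hat f_t\|_\infty\lesssim(1+t)^2$.

If $a<a_*$ and $\epsilon$ is small, then (8) is at most
$$t^{-a/m}\sum_lN_l^{(a-a_*)/m+\epsilon d_p/2}\lesssim t^{-a/m}.$$
Ridge has the same bias bound. Adding Lemma 5(a) and taking $t\asymp n_p^{m/(2a+d)}$ gives the minimax rate for both.

Now let $a_*\le a\le mr/2$. With $N=tK^{-m}$, the quantity $N^{-r/2}\min\{N,K\}^{d_p/2}K^{-a}$ is monotone in $K$ on each side of $t^{1/(m+1)}$. Its values at $K=1$, $t^{1/(m+1)}$ and $t^{1/m}$ are $t^{-r/2}$, $t^{-b_1/m}$ and $t^{-a/m}$. The middle one is the largest, so (8) is $O(t^{-b_1/m+C\epsilon})$. Take $t\asymp n^{m/(2b+d)}$ if $b>0$, and $t=0$ otherwise. This proves (a) and the upper bound in (c).

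**A lower bound on the bias.** Let $a>a_*$. Then $r<d+4$ and $b_\gamma^+<a$. We claim that whenever (9) holds,
$$\mathrm{Risk}_p(\hat f_t)\gtrsim(1+t)^{-b_\gamma^+/m}.\tag{10}$$

For bounded $t$, we have $\|\mathbb E_\zeta\hat f_t\|_H\lesssim\|f\|_\infty$, so the $k$-th Fourier coefficient of $\mathbb E_\zeta\hat f_t$ is $O(\sqrt{s_k}\|f\|_\infty)$. Taking $f$ to be a multiple of $\cos(k\cdot x)$, for a large fixed $k$, proves (10).

For large $t$, set $K=t^{1/(m+\gamma)}$. Choose $\asymp(K/N)^d$ points $z_i$ at mutual distance at least $N/K$, and let
$$f=cK^{-a}\sum_i\xi_i\,\phi_{K,t}(\cdot-z_i)$$
with independent uniform signs $\xi_i$. By (5), $f\in\mathcal F_a$ for small $c$. On $\mathcal E$, for $|x-z_i|\le c_0/K$, equations (2) and (6) and Lemma 4 give
$$\mathbb E_{\xi,\zeta}|\hat f_t(x)-f(x)|\ge\big|\mathbb E_{\xi,\zeta}\,\xi_i(\hat f_t(x)-f(x))\big|\gtrsim K^{-a}\Gamma .$$
These $x$ form a set of measure $\asymp N^{-d}$. By convexity of the norm, the risk is at least a multiple of $K^{-a}\Gamma N^{-d/p}=t^{-b_\gamma/m}$. This proves (10).

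**Putting it together.** For (b), take $\gamma=\min\{a,1/3\}$ and $t_n=n^{m/(2a+d)+\epsilon}$. For small $\delta$ and $\epsilon$, we have $t_n\le K_*^m$, and (9) holds for $t\le t_n$. For these $t$, the risk is at least a multiple of $t_n^{-b_\gamma^+/m}$. For $t\ge t_n$, Lemma 5(b) with $f=0$ gives a multiple of $n^{-a/(2a+d)+\epsilon d/(2m)}$. Since $b_\gamma^+<a$, both bounds exceed $n^{-a/(2a+d)+c}$ for some $c>0$ when $\epsilon$ is small.

For (c), take $t_n=n^{(1-2\delta)m/d}$. Since $m\le d$, we have $(d+\gamma)/(m+\gamma)\le d/m$, so (9) holds for $t\le t_n$. For these $t$, (10) and Lemma 5(b) bound the risk below by a multiple of $n^{-b_\gamma^+/(2b_\gamma^++d)}$. For $t\ge t_n$, Lemma 5(b) gives a multiple of $n^{-\delta}$. Let $\delta\to0$ and then $\gamma\to1$. ∎

### 7.2 Proof of Theorem 2

For the first claim, take $\gamma$, $\delta$ and $t_n$ as in the proof of Theorem 1(b). For the second, choose $\gamma<d/(d+1)$ with $a<\gamma(d-r)/2$, so that $b_\gamma^+=0$. In that case take $t_n=Cn^{m/d}$, with $C$ from Lemma 5(c). As $m<d$, condition (9) holds up to $t_n$ for small $\delta$.

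In both cases $\gamma<d/(d+1)$, and Lemma 5(c) gives the required bound for all $t\ge t_n$. It remains to show that, for almost every $h$, with probability tending to one,
$$\|\hat f_t-f\|_\infty\ge c(f)(1+t)^{-b_\gamma^+/m}\quad\text{for all }t\le t_n.\tag{11}$$

**Constructing the target.** We arrange for different regions of the torus to focus at different times. For each large dyadic $K$, let $\mathcal T_K$ be a $c_0K^m$-net of $I_K$ with $O(N)$ elements, and let $J=\lceil\log^2K\rceil$. Choose points $z_{K,T,i}$, for $T\in\mathcal T_K$ and $i\le J$, at mutual distance at least $C_0N/K$, where $C_0$ is a large constant. There is room for them, since $\gamma<d/(d+1)$ implies $NJ=o((K/N)^d)$. With independent uniform signs, set
$$h=c\sum_KK^{-a}\sum_{T,i}\xi_{K,T,i}\,\phi_{K,T}(\cdot-z_{K,T,i}).$$
By (5), $h\in\mathcal F_a$ for small $c$.

**Bounding one window of times.** Fix $t\in I_K$ with $t\le t_n$. Let $T\in\mathcal T_K$ be nearest to $t$, and abbreviate $z_i=z_{K,T,i}$. Consider the $J\times J$ matrix
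$$M_{ij}=\big(g_t(\hat\Sigma)\phi_{K,T}(\cdot-z_j)\big)(z_i).$$
With $\Sigma$ in place of $\hat\Sigma$, its diagonal entries are at least $c_1\Gamma$ by (6). Its absolute off-diagonal row sums are at most $c_1\Gamma/4$ by (5), for large $C_0$. On $\mathcal E$, passing to $\hat\Sigma$ changes each row by $O(JK^{-\epsilon_0}\Gamma)\le c_1\Gamma/4$ in $\ell_1$ norm. Thus $\|Mv\|_\infty\ge(c_1\Gamma/2)\|v\|_\infty$ for all $v$.

Condition on a design in $\mathcal E$, on the noise, and on all signs except $\xi=(\xi_{K,T,i})_{i\le J}$. By (2), the vector of errors at the points $z_i$ equals a fixed vector minus $cK^{-a}M\xi$. For small $c_2$, at most one of the $2^J$ values of $\xi$ therefore gives an error below $c_2K^{-a}\Gamma\asymp t^{-b_\gamma/m}$.

For the iterations, $I_K$ contains $O(K^C)$ times. For the flow, $\|\partial_t\hat f_t\|_\infty\lesssim t\|y\|_n$, so a net of $O(K^C)$ times suffices on the overwhelming event $\|\zeta\|_n\le2\sigma$. On this event and $\mathcal E$, a union bound over the times gives
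$$\mathbb P_h\Big(\|\hat f_t-f\|_\infty<c_3t^{-b_\gamma/m}\text{ for some }t\in I_K,\ t\le t_n\Big)\lesssim K^C2^{-\log^2K}.\tag{12}$$
The same argument applies to the population error $g_t(\Sigma)f$, with no restriction $t\le t_n$.

**Times $n^{1/20}\le t\le t_n$.** Here $K\ge n^c$. Summing (12) over $K$, the probability over $h$ and the data that (11) fails in this range is summable in $n$. By Fubini's theorem, its conditional probability given $h$ tends to zero for almost every $h$.

**Times $t\le n^{1/20}$.** By the population version of (12) and the Borel–Cantelli lemma, almost surely $\|g_t(\Sigma)f\|_\infty\ge c_3t^{-b_\gamma/m}$ for all $t$ beyond some $t_1(f)$.

The bands $K<|k|<2K$ are disjoint and carry independent signs, and $f$ vanishes on each with probability at most $1/2$. So almost surely $f$ has infinitely many nonzero Fourier coefficients $f_k$. Choose one with $|k|$ so large that $g_t(s_k)\ge1/2$ for $t\le t_1(f)$. For these $t$ we get $\|g_t(\Sigma)f\|_\infty\ge|f_k|/2$. Therefore
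$$\|g_t(\Sigma)f\|_\infty\ge2c(f)(1+t)^{-b_\gamma^+/m}\quad\text{for all }t.$$
For $t\le n^{1/20}$, the right side is at least a multiple of $n^{-1/10}$, since $b_\gamma^+<2m$.

A Lipschitz function of self-adjoint operators is Lipschitz in Hilbert–Schmidt norm, with the same constant. Hence, uniformly in $t\le n^{1/20}$,
$$\|\hat f_t-f+g_t(\Sigma)f\|_\infty\lesssim(1+t)^4\big(\|\hat\Sigma-\Sigma\|_{\rm HS}+\|\hat y-\Sigma f\|_H\big)=O_{\mathbb P}(n^{-3/10}).$$
This proves (11). ∎

### 7.3 Statement and Proof of Helper Lemma 6

**Lemma 6 (The design event).** *The event $\mathcal E$ on which the following statements hold is overwhelming.*

*(a) For $1\le K\le K_*$ and $\lambda=K^{-2m}$, we have $\frac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\frac32(\Sigma+\lambda)$.*

*(b) For all $z=K^{-2m}(1+i/N)$ with $K\ge2$, $1\le N\le K$ and $NK^d\le n^{1-\delta}$, the operator $A_z=|\Sigma-z|^{-1/2}$ satisfies*
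$$\|A_z\kappa_x\|_H^2\lesssim K^d\log K,\qquad\|A_z(\hat\Sigma-\Sigma)A_z\|\le n^{-\delta/3}.$$

*(c) At least $cn$ eigenvalues of $\hat\Sigma$ exceed $cn^{-2m/d}$.*

*Proof.* We use Bernstein's inequality with intrinsic dimension (Tropp, 2015, Chapter 7; Minsker, 2017) in the following form. Let $v_i$ be i.i.d. in a separable Hilbert space, with $\|v_i\|^2\le D$ and $\|\mathbb E\,v_i\otimes v_i\|\le V$, where $D,V\ge1$. For $C\sqrt{DV/n}\le\tau\le1$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iv_i\otimes v_i-\mathbb E\,v_1\otimes v_1\Big\|>\tau\Big)\le CD\exp\Big(-\frac{cn\tau^2}{DV}\Big).$$

For (a), it suffices to take $K=K_*$. Use $v_i=(\Sigma+\lambda)^{-1/2}\kappa_{x_i}$, with $V=1$ and $D=\sum_ks_k/(s_k+\lambda)\lesssim K^d$.

For (b), we have $\|A_z\kappa_x\|_H^2=\sum_ks_k/|s_k-z|$. For $K/2\le j\le2K$, the shell $j\le(1+|k|^2)^{1/2}<j+1$ has $O(K^{d-1})$ points. Since $N\le K$, each contributes $O(K/(1+|j-K|))$. The other terms sum to $O(K^d)$, since $2m>d$. This gives the first bound. Now apply Bernstein's inequality to $v_i=A_z\kappa_{x_i}$, with $V\asymp N$ and $\tau=n^{-\delta/3}/2$. If $|z-z'|\le\mathrm{Im}\,z'/2$, then $\|A_zA_{z'}^{-1}\|^2\le2$. A union bound over $n^C$ points $z'$ therefore covers all $z$.

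For (c), divide the torus into $\asymp n$ equal cubes. By the bounded differences inequality, a constant fraction of them are occupied with overwhelming probability. So there is a set $S$ of $cn$ design points that are $cn^{-1/d}$-separated. Given $\alpha\in\mathbb R^S$, a sum $u$ of disjoint bumps interpolates $\alpha$ with $\|u\|_H^2\lesssim n^{2m/d-1}|\alpha|^2$. From $|\alpha|^2=\langle u,\sum_S\alpha_i\kappa_{x_i}\rangle_H$ we obtain
$$n^{-1}\Big\|\sum_S\alpha_i\kappa_{x_i}\Big\|_H^2\gtrsim n^{-2m/d}|\alpha|^2.$$
The nonzero eigenvalues of $\hat\Sigma$ are those of the matrix $(\kappa_{x_i}(x_j)/n)$, so the min-max principle gives (c). ∎

### 7.4 Statement and Proof of Helper Lemma 7

**Lemma 7 (Functions of the ridge smoother).** *Let $1\le K\le K_*$, $\lambda=K^{-2m}$ and $B=\hat\Sigma(\hat\Sigma+\lambda)^{-1}$. The following hold on $\mathcal E$.*

*(a) Let $N\ge1$, and suppose $|G^{(\ell)}|\le C_\ell N^\ell$ on $[0,L/(L+\lambda)]$ for all $\ell\ge0$. Then for every $\epsilon>0$ and bounded $f$,*
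$$\|G(B)Bf\|_p\lesssim\min\{N^{1+\epsilon},K\}^{d_p/2}\|f\|_\infty .$$

*(b) If $f$ is a trigonometric polynomial of degree at most $2K'$, with $K'\ge1$, then*
$$\|f-Bf\|_\infty\lesssim\min\{1,(K'/K)^{2m}\}\|f\|_\infty.$$

*Proof.* Equip $H$ with the inner product $[u,v]=\langle u,v\rangle_n+\lambda\langle u,v\rangle_H$ and its norm $\|u\|_{(K)}$. Lemma 6(a), and the Cauchy–Schwarz inequality for Fourier series, give
$$\|u\|_{(K)}^2\asymp\sum_{|\alpha|\le m}K^{-2|\alpha|}\|\partial^\alpha u\|_2^2,\qquad\|u\|_\infty\lesssim K^{d/2}\|u\|_{(K)}.\tag{13}$$
Applying (13) to a bump shows that a ball of radius $\rho/K$, with $\rho\ge1$, holds a fraction $O((\rho/K)^d)$ of the design.

We have $[Bf,v]=\langle f,v\rangle_n$. So $B$ is a self-adjoint contraction for $[\cdot,\cdot]$, and $\|Bf\|_{(K)}\le\|f\|_n$. For every $G$ bounded by a constant, it follows that
$$\|G(B)Bf\|_2\lesssim\|f\|_n,\qquad\|G(B)Bf\|_\infty\lesssim K^{d/2}\|f\|_n.\tag{14}$$

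**Exponential weights.** Fix $x_0$. Let $\psi$ be the function $-\epsilon'K|x-x_0|$ mollified at scale $1/K$, and put $w=e^\psi$. Then $|\partial^\alpha\psi|\lesssim\epsilon'K^{|\alpha|}$ for $1\le|\alpha|\le m$.

Consider the form $[w^{-1}u,wv]$. The weights cancel in its empirical part. Its other part is $\lambda$ times a fixed combination of the $L^2$ inner products of $\partial^\alpha(w^{-1}u)$ and $\partial^\alpha(wv)$, for $|\alpha|\le m$. By the Leibniz rule and (13), for a small constant $\epsilon'$,
$$[w^{-1}u,wv]=[(I+E)u,v],\qquad\|E\|\le C\epsilon'\le\tfrac12 .\tag{15}$$
Let $B_w=wBw^{-1}$. Since $[w^{-1}B_wf,wv]=\langle f,v\rangle_n=[Bf,v]$, we have $B_w=(I+E)^{-1}B$. Thus $\|B_w-B\|\le1$, and Duhamel's formula gives $\|e^{i\tau B_w}\|\le e^{|\tau|}$ for real $\tau$.

Suppose $f$ is supported in $\{\rho/2\le K|x-x_0|\le\rho\}$, with $\rho\ge1$. Then $\|wf\|_n\lesssim e^{-c\rho}(\rho/K)^{d/2}\|f\|_\infty$. The identity $we^{i\tau B}Bf=e^{i\tau B_w}B_w(wf)$, together with (13) and (14), gives
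$$|e^{i\tau B}Bf(x_0)|\lesssim\rho^{d/2}\min\{1,e^{|\tau|-c\rho}\}\|f\|_\infty.\tag{16}$$

**Proof of (a).** Let $\|f\|_\infty=1$ and fix a large $\ell$. By higher-order reflection and a cutoff, extend $G$ to a function supported in $[-1,2]$ that obeys the same bounds up to order $\ell$. Its Fourier transform is $O((1+|\tau|/N)^{-\ell})$.

Split $f$ into its part on $\{K|x-x_0|\le N^{1+\epsilon}\}$ and its parts on the annuli with $\rho=2^jN^{1+\epsilon}$, $j\ge1$. By (14), the first part contributes $O(N^{(1+\epsilon)d/2})$ to $G(B)Bf(x_0)$. By Fourier inversion and (16), an annulus contributes at most a multiple of
$$\rho^{d/2}N\big(e^{-c\rho/2}+(\rho/N)^{1-\ell}\big).$$
This is $O(1/\rho)$ for large $\ell$, since $N\le\rho^{1/(1+\epsilon)}$. Summing, and also applying (14) to $f$ itself, proves the case $p=\infty$. The general case follows from (14) and $\|u\|_p\le\|u\|_2^{2/p}\|u\|_\infty^{1-2/p}$.

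**Proof of (b).** Part (a) with $G=1$ shows that $B$ is bounded in sup-norm. Next, $u=f-Bf$ satisfies $[u,v]=\lambda\langle(1-\Delta)^mf,v\rangle_{L^2}$. Taking $v=w^2u$ and using (15), we get
$$\|wu\|_{(K)}\lesssim\lambda\|w\|_2\|(1-\Delta)^mf\|_\infty.$$
Here $\|w\|_2\lesssim K^{-d/2}$. By (13) and Bernstein's inequality for trigonometric polynomials, $|u(x_0)|\lesssim(K'/K)^{2m}\|f\|_\infty$. ∎

### 7.5 Proof of Lemma 3

Summing Lemma 7(b) over the pieces of $f\in\mathcal F_a$ gives $\|f-Bf\|_\infty\lesssim K^{-a}$, since $0<a<2m$. This is the claim for ridge.

The next step is valid for all $t\ge1$. Let $\lambda_l=K_l^{-2m}$, and let $B_l$ be the corresponding smoother. Take a smooth partition of unity $(\chi_l)$ on $[0,L]$ with $|\chi_l^{(\ell)}|\lesssim\lambda_l^{-\ell}$. We require $\chi_0$ to be supported on $s\lesssim\lambda_0$, and $\chi_l$ on $s\asymp\lambda_l$ for $l\ge1$. Put $g^l=g_t\chi_l$.

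In the variable $v=s/(s+\lambda_l)$, write $g^l(s)=(g^l(0)+vG_l(v))(1-v)$. Then
$$g^l(\hat\Sigma)f=\big(g^l(0)+G_l(B_l)B_l\big)(f-B_lf).$$
On the support of $\chi_l$, the variable $v$ stays away from $1$, and for $l\ge1$ also from $0$. So (3) gives $|G_l^{(\ell)}|\lesssim N_l^{\ell-r/2}$ for $l\ge1$, and $|G_0^{(\ell)}|\lesssim N_0^{2\ell+2}$. By Lemma 7(a),
$$\begin{aligned}\|g^l(\hat\Sigma)f\|_p&\lesssim N_l^{-r/2}\min\{N_l^{1+\epsilon},K_l\}^{d_p/2}\|f-B_lf\|_\infty\quad(l\ge1),\\ \|g^0(\hat\Sigma)f\|_\infty&\lesssim N_0^{2d+2}\|f-B_0f\|_\infty.\end{aligned}\tag{17}$$
If $t\le K_*^m$, then $N_0=1$, and summing over $l$ gives (8). ∎

### 7.6 Proof of Lemma 4

Let $\lambda=K^{-2m}$ and $W=K^{\epsilon_1}$. We choose $\delta$, then $\epsilon_1$, then $\epsilon$, each small given the earlier ones. The exponents $C$ below do not depend on them.

By (9), $NK^d\le n^{1-2\delta}$. If $N_0>1$, then $K^{m+1}\gtrsim t>K_*^m\ge n^{m/(2d)}$ and $N_0\lesssim n^{\delta m/d}$. In all cases, therefore, $N_0\lesssim K^{C\delta}$. In particular $K_0\asymp K(N/N_0)^{1/m}\ge WK$. We split the pieces $g^l$ of Section 7.5 into three groups.

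**Fine scales, $K_l\ge WK$.** Here $g^l(\Sigma)\phi=0$. By Lemma 7(b),
$$\|\phi-B_l\phi\|_\infty\lesssim(K/K_l)^{2m}\asymp(N_l/N)^2.$$
Let $\mu=(d+4-r)/2>0$, so that $N^{-2}=\Gamma N^{-\mu}$. Since $N_l\lesssim NW^{-m}$, (17) bounds the total contribution of these pieces by a multiple of
$$\Gamma\big(N_0^CN^{-\mu}+N^{\epsilon d/2}W^{-m\mu}\big).$$
This is at most $\Gamma$ times a negative power of $K$.

**Coarse scales, $K_l\le K/W$.** Fix $x$. By the spectral theorem, there is a real signed measure $\nu$ such that
$$\int F\,d\nu=\langle(F(\hat\Sigma)-F(\Sigma))\phi,\kappa_x\rangle_H$$
for all bounded Borel $F$. By (13),
$$|F(\hat\Sigma)\phi(x)|\lesssim K^{d/2}\|F\|_\infty\|\phi\|_{(K)}\lesssim N^{d/2}\|F\|_\infty.$$
The same bound holds for $\Sigma$, by summing Fourier coefficients. So $\nu$ has total variation $O(N^{d/2})$. The sum of the coarse pieces is $O((NW^m)^{-r/2})$ by (3), and thus contributes $O(\Gamma W^{-mr/2})$.

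**Middle scales.** Let $F$ be the sum of the remaining pieces, extended by zero to $\mathbb R$. It is supported in $[W^{-C}\lambda,W^C\lambda]$, and by (3),
$$\|F\|_\infty\lesssim W^CN^{-r/2},\qquad\|F'\|_\infty\lesssim W^CN^{1-r/2}/\lambda .$$
Let $Q$ be the Cauchy density with scale $\tau=\lambda/(NW^{2C+2})$. We have $|F(s)-F(s')|^2\le2\|F\|_\infty\|F'\|_\infty|s-s'|$, and the Cauchy law has a finite moment of order $1/2$. Hence $\|F-Q*F\|_\infty\lesssim N^{-r/2}/W$. Replacing $F$ by $Q*F$ therefore changes $\int F\,d\nu$ by $O(\Gamma/W)$.

With $z=s+i\tau$, Fubini's theorem gives
$$\int Q*F\,d\nu=\frac1\pi\int F(s)\,\mathrm{Im}\big\langle\big((\hat\Sigma-z)^{-1}-(\Sigma-z)^{-1}\big)\phi,\kappa_x\big\rangle_H\,ds.\tag{18}$$
For $s$ in the support of $F$, write $z=K'^{-2m}(1+i/N')$. Then $K'/K$ and $N'/N$ lie between $W^{-C}$ and $W^C$. Since $\gamma<1$ and $NK^d\le n^{1-2\delta}$, Lemma 6(b) applies to $z$ for small $\epsilon_1$.

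The operator $U=A_z(\Sigma-z)A_z$ is unitary. With $E=A_z(\hat\Sigma-\Sigma)A_z$, the difference of resolvents equals
$$A_z\big((U+E)^{-1}-U^{-1}\big)A_z,$$
and the middle factor has norm at most $2n^{-\delta/3}$. Comparing Fourier coefficients gives $\|A_z\phi\|_H\lesssim N^{d/2}K^{-d}\lambda^{-1}\|A_z\kappa_x\|_H$. Also $\|A_z\kappa_x\|_H^2\lesssim W^CK^d$. So the inner product in (18) is $O(n^{-\delta/3}W^CN^{d/2}/\lambda)$, and (18) is $O(n^{-\delta/3}W^C\Gamma)$. As $K\le n$, this too is at most $\Gamma$ times a negative power of $K$. ∎

### 7.7 Proof of Lemma 5

(a) Let $\lambda=t^{-2}$. By (3), $sq_t(s)^2\lesssim1/(s+\lambda)$. So, by Lemma 6(a), the Gaussian variable $Z_t(x)$ has variance
$$\frac{\sigma^2}n\langle\hat\Sigma q_t(\hat\Sigma)^2\kappa_x,\kappa_x\rangle_H\lesssim\frac1n\langle(\Sigma+\lambda)^{-1}\kappa_x,\kappa_x\rangle_H\lesssim\frac{t^{d/m}}n .$$
This settles $p<\infty$. For $p=\infty$, note that $H$ embeds in $C^{1/4}$ and $\|Z_t\|_H\lesssim t^2\|\zeta\|_n$. It thus suffices to take the maximum over $n^C$ grid points, which costs a factor $O(\sqrt{\log n})$.

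(b) Let $\hat s_i$ be the positive eigenvalues of $\hat\Sigma$, with eigenfunctions $e_i$ orthonormal for $\langle\cdot,\cdot\rangle_n$. Then
$$Z_t=\sum_i(1-g_t(\hat s_i))\langle\zeta,e_i\rangle_n\,e_i,$$
where the $\langle\zeta,e_i\rangle_n$ are independent $N(0,\sigma^2/n)$. Let $K=c\min\{t^{1/m},K_*\}$ and $\lambda=K^{-2m}$. Lemma 6(a) gives $\hat\Sigma\succeq(\Sigma-\lambda)/2$, so at least a multiple of $K^d$ indices have $\hat s_i\ge3\lambda$. For these, $|g_t(\hat s_i)|\le1/2$ when $c$ is small. Also, Lemma 6(a) gives $1\le\frac32\|e_i\|_2^2+\lambda/(2\hat s_i)$, so $\|e_i\|_2^2\ge1/2$. Hence $\mathbb E_\zeta\|Z_t\|_2^2\gtrsim K^d/n$. The claim follows because $\mathbb E\|Z\|\gtrsim(\mathbb E\|Z\|^2)^{1/2}$ for centered Gaussian vectors.

(c) By the count in (b), or by Lemma 6(c), on $\mathcal E$ there are $J\asymp K^d$ eigenvalues that are at least $cK^{-2m}$. On these, $|g_t|\le1/2$ for all $t\ge CK^m$. The coefficients
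$$\langle\hat f_t-f,e_i\rangle_n=(1-g_t(\hat s_i))\langle\zeta,e_i\rangle_n-g_t(\hat s_i)\langle f,e_i\rangle_n$$
are then independent Gaussians with variance at least $\sigma^2/(4n)$. Bounding their joint density by its maximum, their Euclidean norm falls below $c'\sqrt{J/n}$ with probability at most $2^{-J}$, for small $c'$.

Take a union bound over polynomially many times, including $t=\infty$ with $g_\infty=0$. On the event $\|\zeta\|_n\le2\sigma$ this covers all $t\ge CK^m$, because $|g_t(\hat s_i)|\le1/n$ for $t\ge n^C$, and $|\partial_tg_t|\le Lt$ for the flow. Finally, $\|\hat f_t-f\|_\infty\ge\|\hat f_t-f\|_n$. ∎
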